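# TailAgg: Optimal Private Aggregation and Generator Training via Arbitrary Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Private generative models such as DataLens save privacy budget by compressing the votes of their teachers. That saving is proved for one particular compressor. We determine what an arbitrary compressor is worth.

Our aggregator, TailAgg, answers $2^V$ adaptively chosen queries of sensitivity $\Delta$ under $\rho$-concentrated differential privacy. Suppose some public model encodes the answers in $B$ bits, where $\log^2B\le V\le B$. Then privacy adds error $O(\Delta\sqrt{BV/\rho})$ to each answer. This is optimal up to a constant. The classical bounds have $B$ or $V\sqrt B$ in place of $\sqrt{BV}$.

As the main consequence, we obtain the worst-case price of privacy in adversarial training. With $n$ records, $B$-bit generators and $V$-bit discriminators, it is $\Theta(\sqrt{BV}/(n\sqrt\rho))$, with no assumption on either architecture. We also improve the general bounds for private query release.

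## 1 Introduction

The noise needed for differential privacy (DP) usually grows with the dimension of what is released. This makes high-dimensional generators hard to train privately. In DataLens, Wang et al. [1] address the difficulty by compression. Each teacher discriminator reports $k$ signs of its gradient, and the sum of the votes then has sensitivity $2\sqrt k$ in every dimension. Their motivating question is broader: does a saving in communication yield a saving in privacy?

Their calculation uses the small Euclidean norm of a sparse vote. It does not apply to a learned compressor, or to the most natural compressed description of a dataset, which is a generator that fits it. This leads to our question: *if the statistics that matter can be described in $B$ bits, by any method, how accurately can they be released?*

Two classical mechanisms apply to $2^V$ statistics. The exponential mechanism [2, 3] selects a whole description at once, with error proportional to $B$. The median mechanism [4, 5] finds a mispredicted statistic up to $B$ times, with error proportional to $V\sqrt B$. In adversarial training there is one statistic per discriminator. Thus $V$ is the size of the discriminator network in bits, and the power of $V$ matters as much as the power of $B$.

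We show that the correct cost is the geometric mean of the two sizes.

| Method | Privacy error, in units of $\Delta/\sqrt\rho$ | Adaptive queries |
|---|---|---|
| Exponential mechanism | $B$ | no |
| Median mechanism | $V\sqrt B$ | yes |
| **TailAgg** | $\sqrt{BV}$ | yes |
| **Lower bound** | $\sqrt{BV}$ | holds even without them |

*Table 1: Bounds up to constants, for $\log^2B\le V\le B$ and a small constant failure probability. At $V=\sqrt B$, the error falls from $B$ to $B^{3/4}$.*

**Technical Contributions.**

- We give an online aggregator whose privacy cost is governed by the code length of the answers under any public forecaster. Its privacy guarantee holds for every dataset (Theorems 1 and 2).
- We train an arbitrary $B$-bit generator against arbitrary $V$-bit discriminators with privacy error $O(\sqrt{BV}/(n\sqrt\rho))$ (Theorem 3).
- We prove a matching lower bound, and a nearly matching one for $(\varepsilon,\delta)$-DP (Theorem 4).
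- We release any class $\mathcal Q$ of counting queries of VC dimension $v$ on a domain $\mathcal X$, to error $\alpha$, from $\tilde O\big(\sqrt{v\log|\mathcal X|\log|\mathcal Q|}/(\alpha^2\sqrt\rho)\big)$ records (Corollary 2).

## 2 Preliminaries

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The symbols $C$ and $c_0$ denote positive absolute constants.

### 2.1 Differential Privacy

Datasets are *neighbors* if they differ in one record. A real function of the dataset has *sensitivity* $\Delta$ if it changes by at most $\Delta$ between neighbors.

**Definition 1 ([6]).** A mechanism is $\rho$-zCDP if, for all neighbors and all $\lambda>1$, the Rényi divergence of order $\lambda$ between its two output distributions is at most $\rho\lambda$.

We use the following facts from [6].

1. The parameter $\rho$ adds under adaptive sequential composition.
2. Adding $\mathcal N(0,\Delta^2/(2\rho))$ to a function of sensitivity $\Delta$ is $\rho$-zCDP.
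3. Every $\varepsilon$-DP mechanism is $(\varepsilon^2/2)$-zCDP.
4. On datasets differing in $m$ records, a $\rho$-zCDP mechanism has KL divergence at most $\rho m^2$.
5. $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

Our building block is the sparse vector technique [7]. A *run at scale $b$* draws a secret $\zeta\sim\mathrm{Lap}(b)$. To test a function $f$, it draws a fresh $\xi\sim\mathrm{Lap}(b)$. It reports a *hit* if $f(D)+\xi>\zeta$ and a *miss* otherwise. The run ends at its first hit.

**Lemma 1 ([7]).** Fix a list of functions of sensitivity $\Delta$. The probability of any finite sequence of reports from one run changes by a factor of at most $e^{3\Delta/b}$ between neighbors.

*Proof.* Increase $\zeta$ by $\Delta$. If the last report is a hit, also increase the last $\xi$ by $2\Delta$. The shifted noise gives the same reports on the neighbor, and its density changes by a factor of at most $e^{3\Delta/b}$. ∎

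### 2.2 Data Generative Models

A *generator class* $\mathcal G$ is a set of distributions on a domain. A *discriminator class* $\mathcal F$ is a set of functions from that domain to $[-1,1]$. As in [8], we measure the quality of a generator $G$ for a population $P$ by

$$d_{\mathcal F}(G,P)=\max_{f\in\mathcal F}|\mathbb E_Gf-\mathbb E_Pf|,\qquad \mathrm{OPT}=\min_{G\in\mathcal G}d_{\mathcal F}(G,P).$$

Networks stored in $B$ and $V$ bits give $|\mathcal G|\le2^B$ and $|\mathcal F|\le2^V$.

### 2.3 Compression

We represent a compressor by its probability model. Each query $q_j$ comes with a *forecast* $\nu_j$, a distribution on $\mathbb R$ that may depend on everything released so far. The *code length at tolerance $r$* is

$$\sum_j\log\frac1{\nu_j\big([q_j(D)-r,\;q_j(D)+r]\big)}.$$

Compressors that encode all answers jointly are covered by Corollary 1.

## 3 Threat Model & Method Overview

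### 3.1 Threat Model and Goal

The adversary chooses the queries and forecasts adaptively and sees the entire transcript. Privacy may use only the fact that each query has sensitivity $\Delta$. For example, a query may be one coordinate of the average vote of $N$ teachers trained on disjoint data. For votes in $[-1,1]$ this gives $\Delta=2/N$.

We want every released answer to be accurate even when the forecasts are poor. The aggregator may stop early, but only after the code length has exceeded a budget $B$.

### 3.2 Method Overview

The median mechanism tests whether an answer is far from its predicted value. A test may be repeated $2^V$ times, so its margin must be about $V$ times its noise scale. A hit, however, is only guaranteed to reveal one bit.

We instead set the precision of each test from the tail of the forecast. If a miss removes mass $2^{-h}$, then only about $B2^h$ such tests fit in the budget, and a margin of about $h$ noise scales suffices. If a hit leaves mass $2^{-h}$, then only $B/h$ such hits fit. When both statements hold, the error is proportional to

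$$h\sqrt{B/h}=\sqrt{Bh},\qquad h\le V.$$

The difficulty is that the two statements concern opposite ends of the margin, and the tail may fall sharply in between. We therefore use a ladder of thresholds and show that one rung always nearly satisfies both. This dichotomy is modeled on the one in Indyk's nearest neighbor structure for $\ell_\infty$ [9]. Our rungs have unequal widths, so the whole ladder costs only a constant factor in the privacy error.

## 4 TailAgg: Private Aggregation from Any Compressor

### 4.1 The Aggregation Algorithm

Fix $4\le V\le B$, a tolerance $r\ge0$, and a failure probability $\beta\in(0,1)$. At most $2^V$ queries will be asked. Put

$$u_\ell=V^{(2/3)^\ell},\qquad h_\ell=V/u_\ell .$$

Let $L$ be the least integer with $u_L\le2$. Then $L=\lceil\log_{3/2}\log V\rceil$, and we have $L+1\le V$, $h_0=1$ and $V/2\le h_L\le h_{L+1}\le V$.

Level $\ell\in\{0,\dots,L\}$ receives the privacy budget $\rho_\ell=\rho\,\omega_\ell/S$. Here $\omega_0=1$, $\omega_\ell=u_\ell^{-1/6}$ for $\ell\ge1$, and $S=\sum_{\ell=0}^L\omega_\ell$. With $\Lambda=\ln(4B^2/\beta)$, define the noise scales, margins and rungs by

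$$b_\ell=3\Delta\sqrt{\frac{B}{h_\ell\rho_\ell}},\qquad e_\ell=2b_\ell(2h_{\ell+1}+\Lambda),\qquad t_0=0,\quad t_{\ell+1}=t_\ell+2(r+e_\ell).$$

Each level keeps its own run at scale $b_\ell$, which persists across queries. After a hit, the level opens a new run when it is next needed.

**Algorithm 1 (TailAgg).** Start with total charge $0$. On receiving a query $q$ with forecast $\nu$, set $I=\mathbb R$ and repeat the following *round*.

1. Let $c$ be a median of $\nu$.
2. For $\sigma=+1$ and then $\sigma=-1$:
   - Let $\ell=\ell_\sigma$ be the largest index in $\{0,\dots,L\}$ with $\nu\{z:\sigma(z-c)>t_\ell\}\le2^{-h_\ell}$.
   - Test the function $\sigma(q(D)-c)-(t_\ell+r+e_\ell)$ at level $\ell$.
   - On a hit, set $J=\{z:\sigma(z-c)>t_\ell\}$ and go to Step 4.
3. If both tests missed, set $J=[c-t_{\ell_{-1}+1},\;c+t_{\ell_{+1}+1}]$.
4. Add $\log(1/\nu(J))$ to the charge. If the total exceeds $B$, stop permanently.
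5. Replace $\nu$ by $\nu(\cdot\mid J)$ and $I$ by $I\cap J$. If both tests missed, output $(c,I)$ and take the next query.

The index in Step 2 exists because $\ell=0$ qualifies by the definition of a median.

**Lemma 2.** In every execution, level $\ell$ opens at most $2B/h_\ell$ runs and draws at most $4B\cdot4^{h_{\ell+1}}$ Laplace variables.

*Proof.* A hit at level $\ell$ has $\nu(J)\le2^{-h_\ell}$, so it is charged at least $h_\ell\ge1$. The algorithm therefore survives at most $B/h_\ell$ such hits. It opens at most $B/h_\ell+1\le2B/h_\ell$ runs at that level.

Next consider a round containing a test at level $\ell<L$. By maximality of $\ell$,

$$\nu\{z:\sigma(z-c)>t_{\ell+1}\}>2^{-h_{\ell+1}}.$$

If both tests miss, $J$ excludes this set. The charge is then at least $2^{-h_{\ell+1}}$, because $-\log(1-x)\ge x$. If either test hits, the charge is at least $1$. Hence there are at most $B2^{h_{\ell+1}}+1$ such rounds.

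For level $L$ we count all rounds. At most $2^V$ end with two misses, and at most $B+1$ end with a hit. Since $2h_{L+1}\ge V$, the total is at most $B4^{h_{L+1}}+1$.

Each round makes at most two tests, and each run draws one threshold. So level $\ell$ draws at most $2(B4^{h_{\ell+1}}+1)+B+1\le4B4^{h_{\ell+1}}$ variables. ∎

### 4.2 Differential Privacy Analysis for TailAgg

**Theorem 1.** TailAgg is $\rho$-zCDP, for all adaptively chosen queries of sensitivity $\Delta$ and all forecasts.

The runs at different levels are interleaved, so this is an instance of concurrent composition [10]. We give a direct proof.

*Proof.* Fix neighbors $D,D'$ and the adversary's coins. Everything released, including the levels, the charges and the stopping time, is a function of the sequence $y$ of hits and misses. This sequence has bounded length.

Index the possible runs by $i$, allotting $\lfloor2B/h_\ell\rfloor$ indices to level $\ell$. Give each of these the parameter $\varepsilon_i=3\Delta/b_\ell$. Then

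$$\sum_i\frac{\varepsilon_i^2}{2}\le\sum_{\ell=0}^L\frac{9\Delta^2B}{h_\ell b_\ell^2}=\sum_{\ell=0}^L\rho_\ell=\rho .$$

A prefix $y$ determines the functions that each run has tested. The runs use independent noise, so $\Pr_D[y]=\prod_iP_i(y;D)$, where $P_i$ is the probability that run $i$ gives its recorded reports on those functions. By Lemma 1,

$$R_i(y):=\frac{P_i(y;D)}{P_i(y;D')}\in[e^{-\varepsilon_i},e^{\varepsilon_i}].$$

Suppose the next test belongs to run $i$. Then only $R_i$ changes. Under $D'$, the next report is $a$ with probability $P_i(ya;D')/P_i(y;D')$, so the conditional mean of $R_i(ya)$ is $R_i(y)$. It follows that $\prod_ig_i(R_i)$ is a martingale under $D'$ for any affine functions $g_i$.

Fix $\lambda>1$, and let $g_i$ be the chord of $x^\lambda$ over $[e^{-\varepsilon_i},e^{\varepsilon_i}]$. By convexity, $x^\lambda\le g_i(x)$ on this interval. The value $g_i(1)$ is the $\lambda$-th moment of the mean-one variable supported on the two endpoints. That variable is the likelihood ratio of $\varepsilon_i$-DP randomized response, so Fact 3 gives $g_i(1)\le e^{\lambda(\lambda-1)\varepsilon_i^2/2}$. At the end of the interaction,

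$$\mathbb E_{D'}\Big(\prod_iR_i\Big)^\lambda\le\mathbb E_{D'}\prod_ig_i(R_i)=\prod_ig_i(1)\le e^{\lambda(\lambda-1)\rho}.\qquad∎$$

### 4.3 Accuracy Analysis of TailAgg

**Theorem 2.** The quantity $E=t_{L+1}$ satisfies

$$E\le(2L+2)\,r+C\,\Delta\sqrt{B/\rho}\,\Big(\sqrt V+\ln\frac B\beta\Big).\tag{1}$$

For every dataset and adversary, the following hold together with probability at least $1-\beta$.

- **(a)** Every interval $J$ formed for a query $q$ contains $[q(D)-r,\,q(D)+r]$.
- **(b)** Every output satisfies $q(D)\in I\subseteq[c-E,\,c+E]$.
- **(c)** If the algorithm stops at query $j$, then the code length of the first $j$ queries exceeds $B$.

*Proof.* *Noise.* Draw in advance all the variables allowed by Lemma 2. A variable at level $\ell$ exceeds $e_\ell/2$ in absolute value with probability

$$e^{-2h_{\ell+1}-\Lambda}\le4^{-h_{\ell+1}}\frac{\beta}{4B^2}.$$

There are $L+1\le B$ levels. So with probability at least $1-\beta$, every test at every level $\ell$ has $|\xi-\zeta|\le e_\ell$. Assume this event.

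*Intervals.* A hit implies $\sigma(q(D)-c)>t_\ell+r$. A miss implies

$$\sigma(q(D)-c)\le t_\ell+r+2e_\ell=t_{\ell+1}-r.$$

These two statements give (a). The last interval formed for an answered query lies in $[c-E,c+E]$, which gives (b). The charges for query $j$ telescope to $\log(1/\nu_j(\bigcap J))$, where the intersection is over the intervals formed for that query. By (a), this is at most that query's term in the code length, which gives (c).

*Height of the ladder.* We have $E=(2L+2)r+2\sum_\ell e_\ell$, and

$$e_\ell=6\Delta\sqrt{\frac{BS}{\rho}}\cdot\frac{2h_{\ell+1}+\Lambda}{\sqrt{h_\ell\,\omega_\ell}}.$$

Minimality of $L$ gives $u_L>2^{2/3}$. Since $u_{L-j}=u_L^{(3/2)^j}$,

$$\sum_{\ell=0}^Lu_\ell^{-1/12}\le\sum_{j\ge0}2^{-(3/2)^j/18}=O(1).\tag{2}$$

In particular, $S=O(1)$. From $u_{\ell+1}=u_\ell^{2/3}$ and $\omega_\ell\ge u_\ell^{-1/6}$ we get

$$\frac{h_{\ell+1}}{\sqrt{h_\ell\,\omega_\ell}}\le\sqrt V\,u_\ell^{-2/3+1/2+1/12}=\sqrt V\,u_\ell^{-1/12}.$$

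For the terms containing $\Lambda$, note that $h_0\omega_0=1$. For $\ell\ge1$ we have $V\ge u_\ell^{3/2}$, so $(h_\ell\omega_\ell)^{-1/2}\le u_\ell^{-1/6}$. Summing both estimates with (2) proves (1). ∎

A general compressor is a set of *codewords* $w$, each predicting a value $w(q)$ for every query, together with a prior $\mu$ on codewords. By Kraft's inequality, any prefix code yields a prior that gives each $B$-bit codeword mass at least $2^{-B}$.

**Corollary 1.** Let $W_j=\{w:w(q_i)\in I_i\text{ for all }i\le j\}$. Use as forecast $\nu_j$ the law of $w(q_j)$ under $\mu(\cdot\mid W_{j-1})$. Suppose the codewords that are within $r$ of $q(D)$ for all admissible queries $q$ have mass at least $2^{-B}$. Then, with probability at least $1-\beta$, TailAgg answers every query with error at most $E$. Moreover, every surviving codeword is within $2E$ of the true answer on every query asked.

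*Proof.* At every moment, the total charge telescopes to $\log(1/\mu(W))$, where $W$ is the set of codewords consistent with all intervals formed so far. By Theorem 2(a), $W$ contains every codeword within $r$ of the truth. So the charge never exceeds $B$. Both error bounds follow from Theorem 2(b). ∎

**Discussion: top-$k$ as a special case.** Suppose $N$ teachers vote in $[-1,1]^d$ for $T$ steps. Suppose also that each *average* vote has at most $k\le d/2$ entries of magnitude above $r\in(0,1]$. The forecast

$$(1-k/d)\,\delta_0+(k/d)\,\mathrm{Unif}[-1,1]$$

then has code length $O(Tk\log(d/r))$. Theorem 2 gives privacy error $\tilde O(\sqrt{Tk}/(N\sqrt\rho))$ per coordinate. Up to logarithms, this is the noise level of DataLens, and no individual vote has to be sparsified.

### 4.4 Training a Generator with TailAgg

**Theorem 3.** Let $|\mathcal G|\le2^B$ and $|\mathcal F|\le2^V$, with $4\le V\le B$. There is a $\rho$-zCDP algorithm with the following guarantee. Given $n$ independent records from any distribution $P$, it outputs $\hat G\in\mathcal G$ such that, with probability at least $1-\beta$,

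$$d_{\mathcal F}(\hat G,P)\le C\log\log V\cdot\Big(\mathrm{OPT}+\sqrt{\frac{V+\ln(1/\beta)}{n}}\Big)+C\,\frac{\sqrt B\,\big(\sqrt V+\ln(B/\beta)\big)}{n\sqrt\rho}.$$

*Proof.* Let $\hat P$ be the empirical distribution, and put $\Delta=2/n$. The quantity $r_D=\min_{G\in\mathcal G}d_{\mathcal F}(G,\hat P)$ has sensitivity $\Delta$. First release

$$r=\max\{0,\;r_D+Z+\tau\},\qquad Z\sim\mathcal N(0,\Delta^2/\rho),\qquad\tau=\Delta\sqrt{2\ln(6/\beta)/\rho}.$$

This is $(\rho/2)$-zCDP. Except with probability $\beta/3$, we have $r_D\le r\le r_D+2\tau$.

Next run TailAgg with tolerance $r$, privacy parameter $\rho/2$ and failure probability $\beta/3$ on the queries $\mathbb E_{\hat P}f$ for $f\in\mathcal F$. The codewords are the generators, with predictions $\mathbb E_Gf$ and the uniform prior. Output any surviving generator, or a fixed generator if TailAgg stops. Theorem 1 and composition give $\rho$-zCDP.

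When $r\ge r_D$, Corollary 1 gives $d_{\mathcal F}(\hat G,\hat P)\le2E$ except with probability $\beta/3$. Hoeffding's inequality and a union bound give

$$d_{\mathcal F}(\hat P,P)\le\eta:=\sqrt{2(V+\ln(6/\beta))/n}$$

except with probability $\beta/3$. On these events, $r\le\mathrm{OPT}+\eta+2\tau$ and $d_{\mathcal F}(\hat G,P)\le2E+\eta$. Now apply (1). The term $L\tau$ is absorbed because $L=O(\sqrt B)$. ∎

By Fact 5, for $\varepsilon\le1$ and $\delta\le1/2$, the same bound holds under $(\varepsilon,\delta)$-DP with $\sqrt{\ln(1/\delta)}/\varepsilon$ in place of $1/\sqrt\rho$.

### 4.5 Discussion: TailAgg for Query Release

Every dataset is compressed by a small subsample. The method therefore applies even when no model of the data is available.

**Corollary 2.** Let $\mathcal Q$ be a class of counting queries of VC dimension $v\ge1$ on a finite domain $\mathcal X$ with $|\mathcal X|\ge2$. For $\alpha\in(0,1)$, a $\rho$-zCDP mechanism answers all of them, in any adaptive order, to error $\alpha$ with probability $1-\beta$, using

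$$n=\tilde O\left(\frac{\sqrt{v\,\log|\mathcal X|\,\log|\mathcal Q|}}{\alpha^2\sqrt\rho}\right)$$

records. The hidden factors are polylogarithmic in $v\log|\mathcal X|/(\alpha\beta)$.

*Proof.* Take $V=\max\{4,\log|\mathcal Q|\}$ and $r=\alpha/(4L+4)$, and answer repeated queries from memory. Every dataset is matched within $r$ on all of $\mathcal Q$ by one with $O(v/r^2)$ records [11]. Use these small datasets as codewords, with the uniform prior. Sauer's lemma gives $V=O(v\log|\mathcal X|)$, so we can choose $B\ge V$ with $B=O(v\log|\mathcal X|/r^2)$. Apply Corollary 1 and (1) with $\Delta=1/n$. ∎

Private multiplicative weights [12] needs $\sqrt{\log|\mathcal X|}\log|\mathcal Q|/(\alpha^2\sqrt\rho)$ records. The small-database mechanism [3] needs $v\log|\mathcal X|/(\alpha^3\sqrt\rho)$. Since $v\le\log|\mathcal Q|=O(v\log|\mathcal X|)$, Corollary 2 is at least as good as both, up to its hidden factors. If $\log|\mathcal X|=\log|\mathcal Q|=s$ and $v=\sqrt s$, it replaces their $s^{3/2}$ by $s^{5/4}$.

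## 5 Optimality

**Theorem 4.** Let $4\le V\le B$, $V\ge2\log B$ and $n\ge1$. In each case below there are classes with $|\mathcal G|\le2^B$ and $|\mathcal F|\le2^V$ for which the claim holds. The algorithm receives $n$ independent records from $P$ and may output any distribution $Q$.

**(a)** Let $\rho\le1$. For every $\rho$-zCDP algorithm, there is $P\in\mathcal G$ such that, with probability at least $1/24$,

$$d_{\mathcal F}(Q,P)\ge c_0\min\Big\{1,\frac{\sqrt{BV}}{n\sqrt\rho}\Big\}.$$

**(b)** Let $\varepsilon\le1$ and $\delta\le1/(24n)$, and let $K\ge1$ be an integer with $V\log(24K)\le B$. For every $(\varepsilon,\delta)$-DP algorithm, there is $P$ such that, with probability at least $1/24$,

$$d_{\mathcal F}(Q,P)\ge K\cdot\mathrm{OPT}+c_0\min\Big\{1,\frac{\sqrt{BV/\log(24K)}}{n\varepsilon}\Big\}.$$

**Proof Sketch.** The full proof is in Appendix A. Split the population into about $V$ groups, each with about $B/V$ attributes. Signed sums across groups give at most $2^V$ discriminators, and they force the algorithm to estimate a typical group. This requires about $\sqrt{B/V}$ records per group, and hence $\sqrt{BV}$ in total.

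For $V\ge\log^2B$ and constant $\beta<1/24$, part (a) matches the privacy term of Theorem 3 up to a constant. For $V>B$, the exponential mechanism has privacy error $O(B/(n\sqrt\rho))$, and part (a) with $V=B$ matches that. So for all $V\ge\log^2B$, the optimal privacy term is

$$\Theta\left(\min\Big\{1,\ \frac{\sqrt{B\min\{B,V\}}}{n\sqrt\rho}\Big\}\right).$$

## 6 Related Work

*DP generative models.* DataLens [1] builds on PATE [13] and argues that the data-dependent analysis of PATE loses its advantage for high-dimensional votes. TailAgg also spends little on predictable answers, but its privacy guarantee is data-independent. Bousquet, Livni and Moran [14] characterize the discriminator classes that can be fooled privately when the generator is unrestricted. Private hypothesis selection [15] treats finite generator classes in total variation, with a worst-case privacy cost linear in $B$. Afzali et al. [16] show that every learnable distribution class is privately learnable.

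*Private query release.* Maintaining a set of consistent descriptions, predicting by their median, and paying only for corrections are ideas of Roth and Roughgarden [4]; see also [5, 12]. Our additions are the charging of misses and the choice of noise scale from the tail of the forecast. Covering numbers and projections give strong bounds for Euclidean error [17, 18]. Fitzsimons [19] recently attained the conjectured square-root rate for query release under pure DP. We know of no earlier $\sqrt{BV}$ bound for the maximum error with an arbitrary codebook.

*Lower bounds.* Our hard instance follows the composition of Bun, Ullman and Vadhan [20]. Part (a) uses the mutual-information argument of Bun and Steinke [6], and part (b) uses the fingerprinting identity of [21]. These techniques are standard. The new point is that an algorithm matches them.

## 7 Conclusion

Any compressor of the answers can be used to reduce the cost of privacy, and $\sqrt{BV}$ is the optimal rate of exchange. For adversarial training, the cost is the geometric mean of the sizes of the two networks.

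Two limitations remain. First, the approximation and sampling errors in Theorem 3 carry a factor $\log\log V$, and we do not know whether it is necessary. Second, although TailAgg needs only a median and $O(\log\log V)$ tail probabilities per round, Theorem 3 enumerates both networks. Like the classical bounds it improves, it is a statement about sample complexity and does not give an efficient training procedure.

## A Proof of Theorem 4

**The instance.** Put $g=\lfloor V/2\rfloor\ge V/3$. We will choose an integer $1\le d\le B$ and a mass $\pi\in(0,1]$. The domain is $\{\bot\}\cup([g]\times\{\pm1\}^d)$.

For $\theta\in[-1,1]^{g\times d}$, the distribution $P_\theta$ outputs $\bot$ with probability $1-\pi$. Otherwise it outputs $(i,x)$, where the label $i$ is uniform in $[g]$ and the coordinates $x_j$ are independent with means $\theta_{ij}$. Let $m_i$ be the number of records with label $i$, and put $m=\mathbb E\,m_i=\pi n/g$.

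For $j\in[d]$ and $s\in\{\pm1\}^g$, define $f_{j,s}(i,x)=s_ix_j$ and $f_{j,s}(\bot)=0$. There are $d2^g\le2^V$ such discriminators.

Given the output $Q$, let $\hat\theta_{ij}$ be $(g/\pi)\,\mathbb E_Q[x_j\mathbf 1\{\text{label}=i\}]$, clipped to $[-1,1]$. Maximizing over $s$ and averaging over $j$ gives

$$d_{\mathcal F}(Q,P_\theta)\ge\pi\,\Xi,\qquad\text{where }\ \Xi=\frac1{gd}\sum_{i,j}|\hat\theta_{ij}-\theta_{ij}|\in[0,2].$$

In each part we choose a prior on $\theta$ under which $\mathbb E\,\Xi\ge1/6$. Since $\Xi\le2$, some $\theta$ then satisfies

$$\Pr\big[d_{\mathcal F}(Q,P_\theta)\ge\pi/12\big]\ge1/24.\tag{3}$$

**Part (a).** Take

$$d=\lfloor B/g\rfloor,\qquad \pi=\min\Big\{1,\frac{g\sqrt{d/\rho}}{12n}\Big\},\qquad \mathcal G=\{P_\theta:\theta\in\{\pm1\}^{g\times d}\}.$$

Draw $\theta$ uniformly from $\{\pm1\}^{g\times d}$ and fix a row $i$. Let $U$ consist of the other rows of $\theta$ and the labels of all records, counting $\bot$ as a label. Then $U$ is independent of $\theta_i$. Given $U$, the datasets arising from different values of $\theta_i$ differ in at most $m_i$ records. Fact 4 and convexity of KL divergence give, in nats,

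$$I(\theta_i;\hat\theta)\le I(\theta_i;\hat\theta\mid U)\le\rho\,\mathbb E\,m_i^2\le\rho(m^2+m)\le\frac d{144}+\frac d{12}<\frac d8.$$

Suppose the signs of $\hat\theta_i$ had average error probability below $1/4$. Apply Fano's inequality to each coordinate, and use independence of the coordinates and concavity of the binary entropy $H_b$. This gives

$$I(\theta_i;\hat\theta)\ge d\,(\ln2-H_b(1/4))>d/8,$$

a contradiction. A wrong sign makes $|\hat\theta_{ij}-\theta_{ij}|\ge1$, so $\mathbb E\,\Xi\ge1/4$. Since $g\sqrt d\ge\sqrt{BV/6}$, (3) proves (a).

The same argument applies to datasets with exactly $m=\lfloor\sqrt{d/\rho}/12\rfloor$ records of each label, taking $n=gm$ and $\pi=1$. Here $m\ge1$ whenever $B\ge144\rho V$. The empirical answers then equal a codeword exactly and have sensitivity $\Delta=2/n$. So the term $\Delta\sqrt{BV/\rho}$ in Corollary 1 is necessary even when $r=0$.

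**Part (b).** Take

$$d=\Big\lfloor\frac B{g\log(24K)}\Big\rfloor,\qquad\pi=\min\Big\{1,\frac{g\sqrt d}{12n\varepsilon}\Big\}.$$

Divide $[-1,1]$ into $24K$ equal intervals. Let $\mathcal G$ consist of the $P_\theta$ whose parameters are all midpoints of these intervals. Then $|\mathcal G|\le2^B$, and every $P_\theta$ has $\mathrm{OPT}\le\pi/(24K)$.

Draw $\theta$ uniformly from $[-1,1]^{g\times d}$, fix a row $i$, and condition on the labels. Put $\phi(p)=\mathbb E[\hat\theta_{ij}\mid\theta_{ij}=p]$, which is a polynomial in $p$. Differentiating the likelihood gives

$$\mathbb E\Big[\hat\theta_{ij}\sum_x(x_j-p)\;\Big|\;\theta_{ij}=p\Big]=(1-p^2)\,\phi'(p),$$

where $x$ ranges over the records with label $i$. Integrating by parts, the average of the right side over $p$ is

$$2\,\mathbb E[\theta_{ij}\hat\theta_{ij}]\ge\frac23-2\,\mathbb E|\hat\theta_{ij}-\theta_{ij}|.$$

Write $Z_x=\langle\hat\theta_i,\,x-\theta_i\rangle$ and sum over $j$ to obtain

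$$\mathbb E\sum_xZ_x\ge\frac{2d}3-2\,\mathbb E\|\hat\theta_i-\theta_i\|_1.\tag{4}$$

Define $Z_x'$ in the same way, but with the algorithm run on the dataset in which $x$ is replaced by an independent copy. Then $\mathbb EZ'_x=0$ and $\mathbb E(Z'_x)^2\le d$, and both $Z_x$ and $Z_x'$ lie in $[-2d,2d]$. Integrating the DP inequality over the upper and lower tails gives

$$\mathbb EZ_x\le e^{\varepsilon}\,\mathbb E(Z_x')_+-e^{-\varepsilon}\,\mathbb E(Z_x')_-+4d\delta\le2\varepsilon\sqrt d+4d\delta.$$

Averaged over the labels, the left side of (4) is therefore at most $m(2\varepsilon\sqrt d+4d\delta)\le d/3$. Hence $\mathbb E\|\hat\theta_i-\theta_i\|_1\ge d/6$ for every $i$, and so $\mathbb E\,\Xi\ge1/6$.

Finally, $\pi/12\ge K\cdot\mathrm{OPT}+\pi/24$ and $g\sqrt d\ge\sqrt{BV/(6\log(24K))}$. Thus (3) proves (b). ∎
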